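# Susceptibility limits on learning quantum states with graphical models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhao, Guo, Luo and Rebentrost gave sufficient conditions for learning quantum states close to locally consistent restricted Boltzmann machines (RBMs). We prove matching upper and lower bounds for several of their tasks, for RBMs of bounded degree with nonzero weights at least $\alpha$ and total weight at most $\beta$ per node. Under coherent bit-flips of unknown rate, the structure is learnable up to a rate of order $\alpha^4e^{-6\beta}$ and no further, for fixed degree, $\alpha\le1/2$ and large $\beta$. Once the structure is known, the limits are set by a zero-field correlation matrix, through the sum $V$ of its entries and its largest eigenvalue $\lambda$. Suppose we want the RBM's distribution on $k$ qubits, to small total variation error $\epsilon$, for every outcome on the other qubits. In the worst case over RBMs with given interactions inside the $k$ qubits, this takes $\Theta(V/\epsilon^2)$ copies, even with collective measurements. The tolerable $L_1$ error is $\Theta(\epsilon/\sqrt\lambda)$ if running time is unrestricted. The tolerable flip rate is $\Theta(\epsilon^2/V)$ if the rates are unknown and may vary between qubits. On the square lattice, the number of copies scales as $k$, $k^{15/8}$ and $k^2$ above, at and below the critical temperature.

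---

**Introduction.** Restricted Boltzmann machines give compact descriptions of many-body states [2]. Their structure can be learned from logarithmically many samples when they are ferromagnetic [3] or locally consistent [4]. Zhao, Guo, Luo and Rebentrost [1] carried these results over to noisy quantum states. They studied three tasks: learning the structure, learning all magnitudes, and *partial learning*, in which a set of qubits is conditioned on the rest. Their conditions are sufficient, and they leave open how many copies are needed and how much noise can be tolerated.

The closest classical results are the following. An Ising model on a known bounded-degree graph can be learned in total variation from $O(n/\epsilon^2)$ samples at any temperature [5]. Under Dobrushin's condition and zero field, efficient learning also survives outliers [6]. Bresler and Karzand [7] studied predictions conditioned on a few variables of a tree, and Ref. [8] added noise. Classical flips of known rate can be compensated [9], while unknown unequal rates make even a tree ambiguous [10]. On the quantum side, Ref. [11] observed learnability transitions for post-measurement states in a data-driven study.

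Here we determine how much coherent noise each of the three tasks tolerates. For partial learning we also determine the number of copies and the $L_1$ tolerance. The answers for partial learning hold for each interaction pattern separately, including at critical points, and are given by the susceptibility. One consequence is that partial learning can take quadratically many copies on states whose whole distribution is learnable from linearly many.

The upper bounds rest on a correlation inequality of Ding, Song and Sun [12]. The copy lower bound combines Assouad's method [13] with rare outcomes whose fields almost cancel. Using such outcomes to expose a phase transition is an idea from the theory of non-Gibbsian measures [14].

**Main definitions.** An RBM is a distribution
$$P(x,y)\propto\exp(x^TWy+h^Tx+g^Ty)$$
on visible spins $x\in\{\pm1\}^n$ and hidden spins $y$. Its visible marginal $p$ defines the state $|\phi\rangle=\sum_x\sqrt{p(x)}|x\rangle$.

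The RBM is *locally consistent* if each column of $W$ has one sign. After relabelling hidden spins we may then assume $W\ge0$. It is *ferromagnetic* if also $h,g\ge0$. It is $(\alpha,\beta)$-*non-degenerate* if nonzero weights have size at least $\alpha$, and the absolute weights and field at each node sum to at most $\beta$.

The *structure* is the graph joining visible nodes that share a hidden node. We write $N(u)$ for the neighbors of $u$ in this graph. The class $\mathcal C=\mathcal C(n,d,\alpha,\beta)$ of Ref. [1] consists of the locally consistent non-degenerate RBMs whose structure has degree at most $d$. We assume $\alpha\le1/2$, $\beta\ge2$ and $d\ge2$.

**Definition 1 (Noisy inputs).** Given rates $\varrho_u\le\varrho\le1/2$, let
$$|\Psi\rangle\propto\bigotimes_u\left(\sqrt{1-\varrho_u}\,I+\sqrt{\varrho_u}\,X_u\right)|\phi\rangle .$$
A $(\varrho,\eta)$-*input* for the RBM is any state whose computational-basis distribution is within $L_1$ distance $\eta$ of that of such a $|\Psi\rangle$. The learner does not know the rates.

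The formula in Ref. [1] has a common rate, and we indicate which lower bounds use unequal rates. That work analyzes coherent flips as classical flips. This omits interference terms of order $\sqrt\varrho$, so we give an independent analysis.

**Definition 2 (Core and susceptibility).** The *core* of $J\subseteq[n]$ is obtained by deleting the visible nodes outside $J$, deleting hidden nodes left with fewer than two neighbors, and setting all fields to zero. With $\langle\cdot\rangle$ denoting expectation in the core, let
$$\Gamma_{uv}=\langle x_ux_v\rangle,\qquad V=\sum_{u,v\in J}\Gamma_{uv},\qquad \lambda=\|\Gamma\|_{\rm op}.$$

We call $V$ the total susceptibility. For $k=|J|$ we have $k\le V\le k\lambda\le k^2$. A core is *admissible* if it is $(\alpha,\beta-2)$-non-degenerate with degree at most $d-2$. This leaves room to couple it to outside qubits.

**Definition 3 (Partial learning).** A learner knows $J$ and the structure. It has *error $\epsilon$* if, with probability at least $2/3$, it outputs distributions $\hat p(\cdot|z)$ on $\{\pm1\}^J$ such that
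$$\max_{z\in\{\pm1\}^{[n]\setminus J}}d_{\rm TV}\big(\hat p(\cdot|z),p(\cdot|z)\big)\le\epsilon .$$
The case $J=[n]$ is *state learning*.

This differs from the statement of partial learning in Ref. [1] in two ways. First, that statement bounds the error of each conditional probability. Those probabilities are at most $(1+e^{-2\beta})^{-k}$, so such a bound becomes trivial for large $k$. We use total variation, which the uniform bound on the potential in their argument also controls.

Second, our target is the RBM rather than the noisy input. The two agree without noise. With noise, an exponentially small $L_1$ change can alter the input's conditional distribution at a rare outcome arbitrarily.

**Results.** Unless stated otherwise, constants depend only on $d$ and $\beta$. The lower bounds allow any joint measurement on all copies. The upper bounds in the theorems use only the computational basis.

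*Structure learning*— Ref. [1] asks for a flip rate of order at most $\alpha^6e^{-36\beta}$. We find the correct order.

**Theorem 1 (Structure learning, informal).** *Fix $d$ and let $\beta$ be large. The largest tolerable unknown flip rate is $\Theta(\alpha^4e^{-6\beta})$, with constants depending only on $d$. Below it, $O(\log n)$ copies and time $n^{O(d)}$ suffice. Above it, no number of copies suffices, even if all qubits have the same rate.*

The formal version is Theorem 4. In the example, flipping a path of three qubits produces exactly the noiseless state of a triangle.

*Quantum state learning*— For the whole state, Ref. [1] asks for $\varrho=O(\epsilon^2/n^3)$.

**Theorem 2 (State learning, informal).** *Let $V\le n^2$ be the total susceptibility of $[n]$. Given the structure, $O(V/\epsilon^2)$ copies suffice at flip rates up to order $\epsilon^2/V$. For small $\epsilon$ and unequal rates, this flip tolerance is optimal: every admissible core extends to an example attaining it.*

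The formal version is Theorem 5. Flips act like a field of size $\sqrt\varrho$, and the response to that field has size $\sqrt{\varrho V}$.

*Quantum state partial learning*— For this task we determine all three resources.

**Theorem 3 (Partial learning, informal).** *Fix any admissible core and a small $\epsilon$. In the worst case over RBMs in $\mathcal C$ in which $J$ has this core:*

1. *Without noise, the number of copies needed is $\Theta(V/\epsilon^2)$.*
2. *Without flips and with unrestricted running time, the largest tolerable $L_1$ error is $\Theta(\epsilon/\sqrt\lambda)$.*
3. *Without $L_1$ error, the largest tolerable bound on unknown, possibly unequal flip rates is $\Theta(\epsilon^2/V)$.*

*All three lower bounds hold for ferromagnetic RBMs on $3k$ qubits.*

The formal version is Theorem 6. For the lower bound on copies, we attach two outside qubits to each qubit of $J$, with couplings that differ by $\pm\delta$. Opposite outcomes on the pair leave a field $\pm\delta$. One outcome aligns all these fields and moves the distribution by about $\delta\sqrt V$. A learner that is accurate at every outcome must therefore know most of the signs, and this takes order $\delta^{-2}$ copies.

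**Square-lattice example.** Let the core be the nearest-neighbor Ising model with fixed coupling $K>0$ on a square of $k$ sites, and let $K_c$ be the critical coupling. Corollary 1 gives the following orders. The first row lists sufficient conditions, and the other rows are tight in the sense of Theorem 3.

| | Copies | $L_1$ error | Flip rate |
|---|---|---|---|
| Ref. [1] | $k^2/\epsilon^4$ | $\epsilon^2/k^2$ | $\epsilon^2/(nk^2)$ |
| $K<K_c$ | $k/\epsilon^2$ | $\epsilon$ | $\epsilon^2/k$ |
| $K=K_c$ | $k^{15/8}/\epsilon^2$ | $\epsilon/k^{7/16}$ | $\epsilon^2/k^{15/8}$ |
| $K>K_c$ | $k^2/\epsilon^2$ | $\epsilon/\sqrt k$ | $\epsilon^2/k^2$ |

Thus, in total variation, the factor $k^2$ in Ref. [1] cannot be reduced, while $\epsilon^{-4}$ improves to $\epsilon^{-2}$. The hard states here are bounded-degree Ising states on $3k$ qubits, so their whole distribution can be learned from $O(k/\epsilon^2)$ copies [5].

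**Conclusion.** For locally consistent RBM states, one zero-field correlation matrix determines the worst-case cost and noise tolerance of partial learning. Critical exponents therefore appear as exponents of copy complexity. We have not given an efficient algorithm that reaches the optimal $L_1$ tolerance. We have also not determined the flip tolerance in Theorems 2 and 3 when the unknown rates are promised to be equal.

---

# Supplementary Material

Section A collects notation and correlation inequalities. Section B bounds the response of an RBM to perturbations. Section C treats coherent flips and analyzes a local estimator. Sections D and E prove the formal versions of the theorems.

## A. Preliminaries

### 1. Notation

The letters $c,C$ denote positive constants depending only on $d,\beta$. We write $x^v$ for $x$ with spin $v$ flipped, and $\chi_I(x)=\prod_{v\in I}x_v$.

Summing out the hidden spins gives $p\propto e^q$ with $q=\sum_Iq_I\chi_I$, where $I$ runs over the nonempty cliques of the structure. The *local field* at $u$ is
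$$q_u(x)=\sum_{I\ni u}q_I\chi_{I\setminus u}(x)=h_u+\frac12\sum_j\log\frac{\cosh(t_j+W_{uj})}{\cosh(t_j-W_{uj})},\tag{1}$$
where $t_j=g_j+\sum_{v\ne u}W_{vj}x_v$. It depends only on $x_{N(u)}$. Since $\log\cosh$ is 1-Lipschitz, $|q_u|\le\beta$.

A zero-field hidden node joined to $u$ and $v$ with both weights $w$ contributes a factor proportional to $e^{\kappa x_ux_v}$, where $e^{2\kappa}=\cosh2w$. We call it an *edge of coupling $\kappa$*. Couplings in $[0.3,0.5]$ correspond to weights in $[1/2,1]$.

### 2. Correlation inequalities

An RBM with $W\ge0$ is an Ising model with nonnegative couplings on a bipartite graph. For such models, write $\langle\cdot\rangle_b$ for expectation under the field vector $b$. We use four known results.

- **FKG [15].** For any fields, increasing functions are nonnegatively correlated.
- **Griffiths [15].** For nonnegative fields, $\langle\chi_I\rangle$ is nonnegative and nondecreasing in the couplings.
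- **GHS [16].** For $a\ge0$, the function $t\mapsto\langle x_u\rangle_{ta}$ is concave on $t\ge0$.
- **Ding–Song–Sun [12, Theorem 1.1].** For any real $b$ and any $a\ge0$, we have $\langle x_u\rangle_{b+a}-\langle x_u\rangle_{b-a}\le2\langle x_u\rangle_a$.

Let $\mu_0$ be the visible distribution of the core, and let $\mu_b\propto\mu_0e^{b\cdot x}$ for $b\in\mathbb R^J$. We write $\mu(f)$ for the expectation of $f$ under $\mu$. For $a\ge0$, GHS gives
$$\mu_a(x_u)\le(\Gamma a)_u.\tag{2}$$

## B. Bounds for perturbed RBM distributions

The first lemma bounds the effect of any perturbation, uniformly over outcomes.

**Lemma 1.** *Let $\mu=p(\cdot|z)$ for a locally consistent RBM. Suppose $D:\{\pm1\}^J\to\mathbb R$ satisfies $|D(x)-D(x^v)|\le2a_v$ for all $x,v$. Then $\nu\propto\mu e^D$ satisfies*
$$d_{\rm TV}(\mu,\nu)^2\le a^T\Gamma a.$$

*Proof.* Put $S=a\cdot x$ and $\mu^\pm\propto\mu e^{\pm S}$. Conditioning on $z$ only changes the hidden fields. Hence $\mu^\pm$ are visible marginals of one Ising model with nonnegative couplings and fields $b\pm a$, for some $b$.

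Both $S+D$ and $S-D$ are increasing, and
$$\nu\propto\mu^-e^{S+D}\propto\mu^+e^{-(S-D)}.$$
By FKG, $\mu^-(f)\le\nu(f)\le\mu^+(f)$ for every increasing $f$. Taking $D=0$ gives the same bounds for $\mu(f)$. Therefore
$$|\nu(f)-\mu(f)|\le\mu^+(f)-\mu^-(f).$$
Apply this to $f=S+D$ and to $f=S-D$, and add. We obtain
$$\nu(D)-\mu(D)\le\mu^+(S)-\mu^-(S)\le2\sum_ua_u\,\mu_a(x_u)\le2a^T\Gamma a.$$
The last step is (2). The middle step is Ding–Song–Sun, since zero-field hidden nodes with fewer than two neighbors do not affect the visible distribution.

The left side equals $\mathrm{KL}(\nu\|\mu)+\mathrm{KL}(\mu\|\nu)$, so Pinsker's inequality completes the proof. ∎

The second lemma shows that the core attains this response.

**Lemma 2.** *Let $a\ge0$ and $\sigma=\sqrt{a^T\Gamma a}\in(0,1/8]$. Put $f=\operatorname{sgn}(a\cdot x)$, with $\operatorname{sgn}0=0$, and $c_v=a_v\langle fx_v\rangle$. Then $c_v\ge0$ and $\sum_vc_v\ge\sigma/2$. For $s\in\{\pm1\}^J$ and $b_v=s_va_v$,*
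$$\Big|\mu_b(f)-\sum_vc_vs_v\Big|\le2\sigma^2.\tag{3}$$
*In particular, $d_{\rm TV}(\mu_{\pm a},\mu_0)\ge\sigma/8$.*

*Proof.* Let $S=a\cdot x$. By (2), $\frac{d}{dt}\log\langle e^{tS}\rangle\le t\sigma^2$ for $t\ge0$. By spin-flip symmetry,
$$\langle\cosh tS\rangle\le e^{t^2\sigma^2/2}.$$
The two sides agree to order $t^2$, so comparing order $t^4$ gives $\langle S^4\rangle\le3\sigma^4$. Hölder's inequality then gives
$$\sum_vc_v=\langle|S|\rangle\ge\sigma^3/\langle S^4\rangle^{1/2}\ge\sigma/2.$$
FKG gives $c_v\ge0$.

Let $L=b\cdot x$. Expanding into monomials and using Griffiths,
$$\langle\cosh L\rangle\le\langle\cosh S\rangle\le1+\sigma^2.$$
Since $f$ is odd, $\mu_b(f)\langle\cosh L\rangle=\langle f\sinh L\rangle$. Hence $\mu_b(f)$ is within $\sigma^2$ of $\langle f\sinh L\rangle$. Since $|\sinh y-y|\le\cosh y-1$, the latter is within $\sigma^2$ of $\langle fL\rangle=\sum_vc_vs_v$. This proves (3).

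Finally, $\mu_0(f)=0$ and $|\mu_{\pm a}(f)|\ge\sigma/2-2\sigma^2\ge\sigma/4$. ∎

The third lemma converts distance between distributions into distance between coefficients. Let $\mathcal P$ be the set of distributions proportional to $e^{q'}$, where $q'$ is supported on the nonempty cliques of the structure and has all local fields bounded by $\beta$.

**Lemma 3.** *For $p,p'\in\mathcal P$ with coefficient vectors $q,q'$,*
$$d_{\rm TV}(p,p')\ge c\min\{1,\|q-q'\|_2\}.$$

*Proof.* Assume $q\neq q'$. Let $\Delta_u=\tanh q'_u-\tanh q_u$ and $m_u=\max_x|\Delta_u(x)|$. Parseval's identity and the bound on the local fields give $\sum_um_u^2\ge c\|q-q'\|_2^2$. The structure is $(d+1)$-colorable, so some independent set $U$ has
$$s^2:=\sum_{u\in U}m_u^2\ge c\|q-q'\|_2^2.$$

With $t=\min\{1/s,1/s^2\}$, define the complex test function
$$G(x)=\prod_{u\in U}\big(1+it\Delta_u(x)(x_u-\tanh q_u(x))\big).$$
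Then $|G|\le e^{2t^2s^2}\le e^2$. Given the spins outside $U$, the factors are independent under both distributions. Hence
$$\mathbb E_pG=1,\qquad \mathbb E_{p'}G=\mathbb E_{p'}\prod_{u\in U}(1+it\Delta_u^2).$$

The last product has modulus at least $1$ and argument $\sum_u\arctan(t\Delta_u^2)\in[0,1]$. Its imaginary part is therefore at least $\frac12t\sum_u\Delta_u^2$. Each pattern on $N(u)$ has probability at least $(1+e^{2\beta})^{-d}$, so $\mathbb E_{p'}\Delta_u^2\ge cm_u^2$. Thus
$$2e^2d_{\rm TV}(p,p')\ge cts^2=c\min\{s,1\}.\qquad∎$$

## C. Bounds under coherent bit-flips

Put $r_u=\sqrt{\varrho_u/(1-\varrho_u)}$ and $r=\max_ur_u\le\sqrt{2\varrho}$. Up to normalization, $\Psi=\prod_u(I+r_uX_u)\phi$. Let $\tilde p$ be the distribution of $\Psi$. For $T\subseteq[n]\setminus\{u\}$, define
$$\ell_u(x_T)=\frac12\log\frac{\tilde p(x_u=+1,x_T)}{\tilde p(x_u=-1,x_T)}.$$

**Lemma 4.** *Under $\tilde p$, each pattern on $t$ qubits has probability at least $(1+e^{2\beta})^{-t}$. If $T\supseteq N(u)$, then*
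$$|\ell_u(x_T)-q_u(x)|\le\xi:=(d+1)re^\beta.$$

*Proof.* We have $\phi(x^v)=e^{-x_vq_v(x)}\phi(x)$, so $X_v\phi\le e^\beta\phi$ entrywise. Each factor $I+r_wX_w$ has nonnegative entries and commutes with $X_v$. The inequality therefore survives any number of these factors. So every single-spin conditional probability of $\tilde p$ is at least $(1+e^{2\beta})^{-1}$, which gives the first claim.

Let $A=N(u)\cup\{u\}$ and $\phi^A=\prod_{w\notin A}(I+r_wX_w)\phi$. These factors touch neither $x_u$ nor the arguments of $q_u$, so
$$\phi^A(x^u)=e^{-x_uq_u(x)}\phi^A(x).\tag{4}$$
Each of the at most $d+1$ remaining factors multiplies every entry by a number in $[1,1+re^\beta]$. Hence $\phi^A\le\Psi\le e^\xi\phi^A$.

It follows that, given all other spins, the odds of $x_u=+1$ are within a factor $e^{2\xi}$ of $e^{2q_u(x)}$. Summing over the spins outside $T\cup\{u\}$ preserves this bound. ∎

**Lemma 5.** *Given the structure and $M$ copies of a $(\varrho,\eta)$-input, partial learning is possible with error*
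$$C\sqrt{V\,(1/M+\varrho+\eta^2)}.$$
*The learner measures only $J$ and its neighbors. It uses $O(Mk)$ arithmetic operations and outputs $O(k)$ coefficients of a potential.*

*Proof.* For $u\in J$, compute the empirical frequencies of the patterns on $N(u)\cup\{u\}$. Raise any frequency below $\pi=(1+e^{2\beta})^{-d-1}$ to $\pi$. Insert the results into the definition of $\ell_u$, with $T=N(u)$, to obtain $\hat\ell_u$. The logarithm is $1/\pi$-Lipschitz on $[\pi,1]$, so Lemma 4 gives, for each pattern $x$,
$$\mathbb E\,(\hat\ell_u(x)-q_u(x))^2\le C(1/M+\varrho+\eta^2).$$

For each clique $I$ meeting $J$, fix some $u\in I\cap J$. Let $\hat q_I$ be the Fourier coefficient of $\hat\ell_u$ at $I\setminus\{u\}$. Output
$$\hat p(x_J|z)\propto\exp\sum_{I\cap J\ne\emptyset}\hat q_I\chi_I(x_J,z).$$

Lemma 1 applies to every $z$ with the same vector $a_v=\sum_{I\ni v}|\hat q_I-q_I|$. Each sum has at most $2^d$ terms, so Cauchy–Schwarz gives $\mathbb E\,a_ua_v\le C(1/M+\varrho+\eta^2)$. Since $\Gamma$ has nonnegative entries,
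$$\mathbb E\max_zd_{\rm TV}\big(\hat p(\cdot|z),p(\cdot|z)\big)^2\le\mathbb E\,a^T\Gamma a\le CV(1/M+\varrho+\eta^2).$$
Markov's inequality completes the proof. ∎

## D. Robust structure learning

**Theorem 4.** *(a) Suppose $\varrho\le\alpha^4e^{-6\beta}/(50(d+1)^2)$. Then the structure of any RBM in $\mathcal C$ can be recovered, with probability at least $2/3$, from $O_{\alpha,\beta,d}(\log n)$ copies of a $(\varrho,0)$-input in time $n^{O(d)}$.*

*(b) There are absolute constants $C_0,\beta_0$ such that the following holds for $\beta\ge\beta_0$ and $n\ge3$. Two RBMs in $\mathcal C(n,2,\alpha,\beta)$ have different structures, yet flips of a common rate at most $C_0\alpha^4e^{-6\beta}$ turn the state of the first into the state of the second.*

*Proof.* (a) Let $v\in N(u)$. In (1), raising $x_v$ from $-1$ to $+1$ decreases no term, because $\log\cosh$ is convex. On $[-\beta,\beta]$ we have $(\log\cosh)''\ge e^{-2\beta}$. A hidden node shared by $u$ and $v$ therefore increases $q_u$ by at least
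$$\gamma:=2\alpha^2e^{-2\beta}.$$
The assumption on $\varrho$ gives $\xi\le\gamma/10$.

We use a neighborhood test in the style of Ref. [17]. By Lemma 4, Hoeffding's inequality and a union bound, $O(\log n)$ copies estimate every $\ell_u(x_T)$ with $|T|\le2d$ to within $\gamma/10$.

Accept a set $U\not\ni u$ of size at most $d$ if the following holds for every $T\supseteq U$ with $u\notin T$ and $|T|\le2d$: patterns on $T$ that agree on $U$ have estimates differing by less than $\gamma/2$.

If $U\supseteq N(u)$, all such differences are at most $0.4\gamma$. If $U$ misses some $v\in N(u)$, then $T=U\cup N(u)$ exhibits a difference of at least $0.6\gamma$. So $N(u)$ is the unique smallest accepted set.

(b) In this part, $\asymp$ hides absolute constants. Take the zero-field path $1-0-2$, with both edges built from weights $\beta/2-1$. Their coupling $K$ satisfies $e^{2K}\asymp e^\beta$. With $\tau=\tanh(K/2)$,
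$$\phi(x)\propto(1+\tau x_0x_1)(1+\tau x_0x_2).$$

Every nonconstant monomial here has degree two. Common flips multiply each of them by $(1-r)^2/(1+r)^2$ relative to the constant term. Hence
$$\Psi(x)\propto(1+\tau x_0x_1)(1+\tau x_0x_2)+\theta,\qquad\theta=\frac{4r}{(1-r)^2}.$$
This function takes the values $A_\pm=(1\pm\tau)^2+\theta$ when $x_1=x_2=\pm x_0$, and $A_0=1-\tau^2+\theta$ when $x_1\neq x_2$. Therefore
$$\Psi^2\propto\exp\big(K'x_0(x_1+x_2)+K''x_1x_2\big),$$
where
$$e^{2K'}=\frac{A_+}{A_-},\qquad e^{2K''}=\frac{A_+A_-}{A_0^2}=1+\frac{4\tau^2\theta}{A_0^2}.$$
We have $1-\tau\asymp e^{-\beta/2}$. For large $\beta$ and $0<\theta\le e^{-2\beta}$, this gives $K-1\le K'\le K$ and $K''\asymp\theta e^\beta$.

To realize the new edge, join nodes $1$ and $2$ through two hidden nodes, with all weights $\alpha$ and fields $\pm(\beta-2\alpha)$. Together they contribute a factor proportional to $e^{\kappa_*x_1x_2}$, where
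$$e^{2\kappa_*}=1+\frac{\cosh4\alpha-1}{1+\cosh(2\beta-4\alpha)},\qquad\text{so}\quad\kappa_*\asymp\alpha^2e^{-2\beta}.$$

By continuity, $K''=\kappa_*$ for some $\theta\asymp\alpha^2e^{-3\beta}$. This corresponds to $\varrho\asymp\alpha^4e^{-6\beta}$. The edges of coupling $K'$ have weights in $[\alpha,\beta/2-1]$, so the resulting triangle is $(\alpha,\beta)$-non-degenerate. Its state is exactly $\Psi$.

For $n>3$, add isolated zero-field qubits, which the flips leave unchanged. ∎

## E. Quantum state learning

We use one observation repeatedly. Suppose one state is a valid input for two RBMs with the same structure, and their targets are more than $2\epsilon$ apart. Then no learner has error $\epsilon$, whatever the number of copies, because its two success events are disjoint.

### 1. Learning all magnitudes

**Theorem 5.** *Let $0<\epsilon\le10^{-4}$.*

*(a) Let $V$ be the total susceptibility of $[n]$. If $M\ge CV/\epsilon^2$ and $\varrho+\eta^2\le c\epsilon^2/V$, then state learning with error $\epsilon$ is possible. On success, the output is also within $\epsilon$ of the input's own distribution.*

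*(b) Take any admissible core on $k$ qubits with total susceptibility $V$. There are two RBMs in $\mathcal C(2k,d,\alpha,\beta)$, with the same structure and total susceptibilities in $[V,4V]$, on which no learner has error $\epsilon$ when $\varrho\ge10^4\epsilon^2/V$.*

*Proof.* (a) Apply Lemma 5 with $J=[n]$. By Lemma 4, $D=\log(\tilde p/p)$ satisfies the hypothesis of Lemma 1 with $a_v=\xi$. The input's distribution is therefore within $\xi\sqrt V+\eta$ of $p$. Suitable constants give both claims.

(b) Attach one new qubit $z_v$ to each $v$ in the core. With $\kappa=0.4$, let
$$p(x,z)=\mu_0(x)\prod_v\frac{e^{\kappa z_v(x_v+1)}}{2\cosh\kappa(x_v+1)}.$$
This adds an edge of coupling $\kappa$, a field $\kappa$ on $z_v$, and a field of size less than $0.15$ on $x_v$. The RBM lies in $\mathcal C$, and its marginal on $x$ is $\mu_0$.

Flip only the new qubits, with a common $r\le0.01$. This multiplies $p$ by
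$$\prod_v\big(1+re^{-\kappa z_v(x_v+1)}\big)^2.$$
The logarithm of each factor is a function of $(x_v,z_v)$ bounded by $0.05$. It changes that edge and its two fields by at most $0.05$. So the flipped state is the noiseless state of a second RBM in $\mathcal C$ with the same structure.

Summing over $z_v$ gives the factor $1+r^2+2r/\cosh\kappa(x_v+1)$. The marginal of the second RBM on $x$ is therefore $\mu_{-t\mathbf 1}$, where
$$e^{-2t}=1-\frac{2r\,(1-\operatorname{sech}0.8)}{(1+r)^2}.$$
Thus $t\ge r/5$. By continuity, some $r\le100\epsilon/\sqrt V$ gives $t=20\epsilon/\sqrt V$. Its flip rate is at most $r^2\le10^4\epsilon^2/V$. By Lemma 2 with $\sigma=20\epsilon$, the two targets are at least $2.5\epsilon$ apart.

Finally, at zero field, the correlation of a pair involving new qubits lies between $0$ and the entry of $\Gamma$ for the corresponding core qubits. Both total susceptibilities therefore lie in $[V,4V]$. ∎

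### 2. Quantum state partial learning

**Theorem 6.** *Let $0<\epsilon\le10^{-4}$. For any RBM in $\mathcal C$ and any $J$, partial learning with error $\epsilon$ is possible under either of these conditions:*

- *(U1) $M\ge CV/\epsilon^2$ and $\varrho+\eta^2\le c\epsilon^2/V$, using the estimator of Lemma 5.*
- *(U2) $M\ge Cn\lambda/\epsilon^2$, $\varrho=0$ and $\eta\le c\epsilon/\sqrt\lambda$, measuring all qubits and with no bound on running time.*

*Conversely, fix any admissible core on $J$. There is a family of ferromagnetic RBMs in $\mathcal C(3k,d,\alpha,\beta)$, with this core and a common structure, on which error $\epsilon$ is impossible under each of these conditions:*

- *(L1) $M<V/(80000\,\epsilon^2)$, even without noise.*
- *(L2) $\eta\ge20\epsilon/\sqrt\lambda$, for any $M$.*
- *(L3) $\varrho\ge400\epsilon^2/V$, for any $M$.*

*Proof.* **Upper bounds.** (U1) is Lemma 5.

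For (U2), the sets $\{p'>p''\}$ with $p',p''\in\mathcal P$ are halfspaces in at most $n2^d$ monomials, so they have VC dimension $O(n)$. The minimum-distance estimator [5, 13] returns some $p'\in\mathcal P$. Its expected distance from the sampled distribution is at most three times the best distance attainable in $\mathcal P$, plus $O(\sqrt{n/M})$.

Hence $d_{\rm TV}(p',p)\le C(\eta+\sqrt{n/M})$ with probability at least $2/3$. Under (U2) this bound is small, so Lemma 3 gives a bound of the same form for $\|q'-q\|_2$. The vector $a_v=\sum_{I\ni v}|q'_I-q_I|$ satisfies $\|a\|_2\le C\|q'-q\|_2$. By Lemma 1, every conditional distribution of $p'$ has error at most $\sqrt\lambda\,\|a\|_2\le\epsilon$.

**The hard family.** For $b\in[-0.1,0.1]^J$, attach two new qubits $v^+,v^-$ to each $v\in J$, by edges of couplings $0.4\pm b_v/2$. All fields are zero. These RBMs are ferromagnetic, lie in $\mathcal C$, and have the prescribed core. Call their distributions $p_b$ and their states $\phi_b$.

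For $s\in\{\pm1\}^J$, let $z[s]$ be the outcome with $v^+=s_v$ and $v^-=-s_v$. The common part of the two couplings cancels, so
$$p_b(\cdot\,|\,z[s])=\mu_{s\circ b},\tag{5}$$
where $\circ$ is the entrywise product.

Under every $p_b$, the marginal on $J$ is $\mu_0$. Given $x_J$, the new qubits are independent. A new qubit with couplings $\kappa$ and $\kappa'$ in two members of the family contributes to their overlap the factor
$$\frac{\cosh((\kappa+\kappa')/2)}{\sqrt{\cosh\kappa\cosh\kappa'}}\ge e^{-(\kappa-\kappa')^2/8},$$
since $(\log\cosh)''\le1$. Thus $\langle\phi_b|\phi_{b'}\rangle\ge e^{-\|b-b'\|_2^2/16}$. The trace distance between $M$ copies therefore satisfies
$$d_{\rm tr}\big(\phi_b^{\otimes M},\phi_{b'}^{\otimes M}\big)\le\sqrt{M/8}\,\|b-b'\|_2.\tag{6}$$

**(L1).** Put $\sigma=80\epsilon\le1/80$ and $\delta=\sigma/\sqrt V$. Take $f$ and $c_v$ from Lemma 2 with $a=\delta\mathbf 1$, and let $B=\sum_vc_v\ge\sigma/2$.

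Draw $\omega\in\{\pm1\}^J$ uniformly and give a learner of error $\epsilon$ copies of $\phi_{\delta\omega}$. From its output, choose $\hat\omega$ to maximize the expectation of $f$ under $\hat p(\cdot|z[s])$ over $s$.

If the learner succeeds, each of these expectations is accurate to $2\epsilon$. Comparing $s=\hat\omega$ with $s=\omega$ and using (5),
$$\mu_{\delta\,\omega\circ\hat\omega}(f)\ge\mu_{\delta\mathbf1}(f)-4\epsilon.$$
By (3),
$$\sum_vc_v\omega_v\hat\omega_v\ge B-4\epsilon-4\sigma^2\ge\tfrac45B.$$
If the learner fails, the sum is still at least $-B$. Its expectation is therefore at least $(\frac23\cdot\frac45-\frac13)B=B/5$. Since $c_v\ge0$, some $v$ has $\mathbb E\,\omega_v\hat\omega_v\ge1/5$.

Now fix the other signs. For any measurement, the conditional expectation of $\omega_v\hat\omega_v$ is at most the trace distance between the two remaining $M$-copy states. By (6), this is at most $\delta\sqrt{M/2}$. Hence
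$$M\ge\frac{2}{25\delta^2}=\frac{V}{80000\,\epsilon^2}.$$

**(L2).** By the Perron–Frobenius theorem, $\Gamma$ has a nonnegative unit eigenvector $e$ with eigenvalue $\lambda$. Let $a=20\epsilon\,e/\sqrt\lambda$.

By (6), the $L_1$ distance between $p_a$ and $p_0$ is at most $\|a\|_2\le\eta$. So $\phi_a$ is a valid input for both RBMs. At the outcome $z[\mathbf1]$, their targets are $\mu_a$ and $\mu_0$. By Lemma 2, these are at least $2.5\epsilon$ apart.

**(L3).** Let $\delta=20\epsilon/\sqrt V$. By (5) and Lemma 2, the targets of $p_{\delta\mathbf1}$ and $p_0$ at $z[\mathbf1]$ are at least $2.5\epsilon$ apart.

A new qubit $z$ with coupling $\kappa$ enters the amplitude through the factor $1+x_vz\tanh(\kappa/2)$. Flipping it replaces $\kappa$ by $\kappa'$, where
$$\tanh(\kappa'/2)=\frac{1-r}{1+r}\tanh(\kappa/2).$$
On $[0.3,0.5]$, the derivative of $\log\tanh(\kappa/2)$ is $1/\sinh\kappa<4$. Also $\log\frac{1+r}{1-r}\ge2r$. So a coupling can be lowered by $\delta/2$ with $r\le\delta$, that is, at a flip rate of at most $\delta^2\le\varrho$.

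Lower the couplings of all $v^+$ in $\phi_{\delta\mathbf1}$, and those of all $v^-$ in $\phi_0$. Both operations give the state with couplings $(0.4,\,0.4-\delta/2)$. This state is a valid input for both RBMs. ∎

### 3. The square lattice

**Corollary 1.** *Let the core be the Ising model with fixed coupling $K>0$ on an $L\times L$ square with free boundary, and let $k=L^2$. Up to constants depending on $K$,*
$$(V,\lambda)\asymp\begin{cases}(k,\,1)&K<K_c,\\(k^{15/8},\,k^{7/8})&K=K_c,\\(k^2,\,k)&K>K_c.\end{cases}$$
*The core is admissible for $d=6$ and suitable $\alpha,\beta$ depending on $K$, so Theorem 6 gives the table in the main text.*

*Proof.* We always have $1\le V/k\le\lambda\le\max_u\sum_v\Gamma_{uv}\le k$. By Griffiths, $\Gamma_{uv}$ is at most the infinite-volume correlation.

For $K<K_c$, that correlation decays exponentially [18], so the row sums are bounded.

For $K=K_c$, it is $O(|u-v|^{-1/4})$ [19], so the row sums are $O(L^{7/4})$. By Theorem 1.1 of Ref. [20], $L^{1/4}\Gamma_{uv}$ converges uniformly to a positive continuous function of the rescaled positions, for points at distance at least $L/10$ from each other and from the boundary. These points form a constant fraction of all pairs, so $V=\Omega(L^{15/4})$.

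For $K>K_c$, let $m^*>0$ be the spontaneous magnetization. The free-boundary large deviation estimate of Ref. [21] shows that $\Pr[|\sum_vx_v|\le m^*k/2]\to0$. Hence $V=\Omega(k^2)$. ∎
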